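# How a Market Pools Opinions on Many Independent Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bettors with logarithmic utility price a single question at the wealth-weighted mean of their beliefs. We ask what they compute when they trade simultaneously on many questions that all of them believe independent, with no securities on combinations. Our agents are competitive and have fixed beliefs, a bound on losses, and bounded relative risk aversion. We show that equilibrium prices are approximately those of an ascending auction in which each agent bids the same fraction of his probability on every outcome. The error, *summed* over all questions, is bounded independently of their number and of the beliefs. For $N$ logarithmic agents the bound is $2N$.

We then fix the group and let the number of questions grow. If all questions have the same belief profile, prices converge to the pari-mutuel consensus of Eisenberg and Gale. Suppose instead that questions are binary, agents share one utility for wealth, and profiles are drawn from an exchangeable density, bounded above and away from zero, on a cube $[\alpha,\beta]^N\subset(0,1)^N$. Then prices converge in mean to the *normalized maximum* of the beliefs, exactly when the richest agent's share of wealth is at most an explicit threshold, which is never below one half. In this range only the two most extreme opinions count, and wealth is irrelevant. From a second sharp threshold onward, the richest agent dictates the limiting prices.

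## 1 Introduction

Pennock and Wellman [1998] propose to define a group's consensus probabilities as the equilibrium prices of a securities market. They show that agents with logarithmic utility, now usually called Kelly bettors, produce the linear opinion pool (LinOP) on disjoint events. This identity is a standard reason for reading a prediction market price as an average belief. They also remark that a Kelly bettor's demand does not separate across independent events, since all of his bets draw on one loss bound. They do not pursue the consequences for prices. Yet an exchange lists many unrelated questions at once. What pool does it compute?

Take three Kelly bettors who hold 49%, 49% and 2% of the wealth, and who give an event probabilities 0.8, 0.8 and 0.2. If this is the only event traded, its price is 0.788. If other events are traded too, with a security for every joint outcome, its price is again 0.788. Now list a great many independent events with one security each, and draw every belief uniformly from $[0.1,0.9]$. We will see that nearly all events with beliefs close to $(0.8,0.8,0.2)$ trade close to 0.5. The small bettor cancels both large ones.

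Diversification explains only part of this. An agent with many independent bets is almost risk neutral, and moves his money to those with the highest expected return. Most other questions then carry negligible stakes, and risk neutrality only confines each of their prices to an interval. The price within that interval is decided by the exponentially unlikely states in which an agent loses all of his larger bets. Our main task is to account for those states.

Section 2 defines a family of pooling functions, the *clock pools*. Section 3 proves that each of our markets computes a clock pool up to bounded total error. Section 4 shows that neither classical pool survives in a large binary market with continuously distributed beliefs, and that identical questions yield the pari-mutuel pool. Section 5 treats exchangeable beliefs, and derives the normalized maximum and the two wealth thresholds. Section 6 discusses related work, and Section 7 concludes.

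## 2 Opinion Pools

There are $N\ge2$ agents. A *profile* $a$ for a question gives agent $i$'s probability $a_{ik}>0$ for each outcome $k$. For positive weights $w_i$ summing to one, the LinOP is $\sum_i w_ia_{ik}$, and the logarithmic pool (LogOP) is proportional to $\prod_i a_{ik}^{w_i}$. Both are normalized power means [Cooke, 1991]. The extreme member of that family has no weights:

$$\mathrm{MaxOP}(a)_k=\frac{\max_i a_{ik}}{\sum_{k'}\max_i a_{ik'}}.$$

For a binary question we label the outcomes 1 and 0, write $a_i=a_{i1}$, and identify a distribution with its probability of outcome 1. Then

$$\mathrm{MaxOP}(a)=\frac{\max_i a_i}{1+\max_i a_i-\min_i a_i}.$$

The *pari-mutuel pool* uses positive budgets $b_i$ summing to one. Eisenberg and Gale [1959] prove that there is a unique positive probability vector $\pi$ admitting bets $s_{ik}\ge0$ such that $\sum_k s_{ik}=b_i$, $\sum_i s_{ik}=\pi_k$, and $s_{ik}>0$ only if $k$ maximizes $a_{ik}/\pi_k$.

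A *clock* is a continuous, coordinatewise nondecreasing path $F:[0,1]\to[0,1]^N$, timed so that $\frac1N\sum_iF_i(t)=t$. At time $t$, agent $i$ bids the fraction $F_i(t)$ of his probability for each outcome. The best bids and their total are

$$B_k(a,t)=\max_iF_i(t)a_{ik},\qquad |B(a,t)|=\sum_kB_k(a,t).$$

The total rises from zero to at least one. The auction *closes* at the first time $\sigma(a)$ at which the total equals one, and the *clock pool* is

$$\Pi_F(a)=B(a,\sigma(a)).$$

The diagonal clock $F_i(t)=t$ gives the MaxOP.

Since bids only rise, $B(a,t)\le\Pi_F(a)$ when $|B(a,t)|\le1$, and $B(a,t)\ge\Pi_F(a)$ when $|B(a,t)|\ge1$. Hence

$$\|\Pi_F(a)-B(a,t)\|_1=\big|1-|B(a,t)|\big|.$$

Applying this identity to a nearby clock and profile at time $\sigma(a)$ shows that $\Pi_F(a)$ is jointly continuous in $(F,a)$, with the uniform norm on clocks. Every coordinate of a clock is $N$-Lipschitz, so the set of clocks is compact.

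## 3 A Securities Market on Independent Questions

### 3.1 Market Setup and Notation

There are $S$ questions. Question $j$ has finitely many outcomes $A^j_k$ and profile $a^j$. Every agent believes the questions mutually independent. The market lists a security paying one dollar on each $A^j_k$, at price $p^j_k$, with $\sum_kp^j_k=1$. It lists nothing else. Agents take prices as given and maximize expected utility.

Agent $i$'s utility for a gain of $y$ dollars is $v_i(y+b_i)$. We call the loss bound $b_i>0$ his wealth, and normalize $\sum_ib_i=1$. Throughout, $v_i$ is twice continuously differentiable on $(0,\infty)$, and

$$v_i'>0>v_i'',\qquad v_i'(0+)=\infty,\qquad v_i'(\infty)=0,\qquad -\frac{wv_i''(w)}{v_i'(w)}\le\rho_i<\infty .$$

This includes every positive constant relative risk aversion. Kelly bettors have $v_i=\ln$ and $\rho_i=1$. Integrating the last condition gives, for $x\ge0$,

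$$v_i'(w+x)\ \ge\ (1+x/w)^{-\rho_i}v_i'(w)\ \ge\ (1-\rho_ix/w)\,v_i'(w).\tag{1}$$

A complete set of securities on one question is the same as cash. We can therefore write final wealth, which must be positive in every state, as

$$W_i=c_i+\sum_{j,k}y^j_{ik}1_{A^j_k},\qquad c_i>0,\quad y^j_{ik}\ge0,\quad \min_ky^j_{ik}=0 .$$

The market clears when $\sum_iW_i=1$. Equivalently, there are numbers $m^j\ge0$ such that

$$\sum_iy^j_{ik}=m^j\ \text{ for all }j,k,\qquad \sum_ic_i+\sum_jm^j=1.\tag{2}$$

Thus $m^j$ is the open interest in question $j$.

Let $Z_i=E_i[v_i'(W_i)]$, and let $\hat E_i[V]=E_i[v_i'(W_i)V]/Z_i$ denote agent $i$'s risk-neutral expectation. His first-order conditions and budget give

$$p^j_k=\hat E_i[1_{A^j_k}],\qquad \hat E_i[W_i]=b_i.\tag{3}$$

Our results hold for every equilibrium. For Kelly bettors there is exactly one, by the argument of Eisenberg [1961]. Indeed, the strictly concave function $\sum_ib_iE_i[\ln W_i]$ has a unique maximizer among allocations that clear the market. Its first-order condition says that $b_iE_i[V/W_i]$ does not depend on $i$ for any tradable payoff $V$. This is (3), with the common value as the price of $V$.

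### 3.2 Individual Demand

Define

$$G_i(m)=\frac{E_i[v_i'(W_i+m)]}{Z_i},\qquad m\ge0 .$$

This is the factor by which a gift of $m$ dollars would reduce the agent's marginal value of money. It decreases continuously and strictly from one to zero. This single function nearly determines his demand on every question.

**Lemma 1 (Uniform shading)** *For all $i,j,k$ and every $m\ge\max_{k'}y^j_{ik'}$,*

$$G_i(m)a^j_{ik}\ \le\ G_i(y^j_{ik})a^j_{ik}\ \le\ p^j_k\ \le\ G_i(m)a^j_{ik}+2\rho_i\,m\,\hat E_i\big[1_{A^j_k}/W_i\big].$$

*Moreover, the numbers $e^j_{ik}=y^j_{ik}\hat E_i[1_{A^j_k}/W_i]$ satisfy $\sum_{j,k}e^j_{ik}<1$.*

**Proof.** Drop the indices $i$ and $j$. Let $R>0$ be the agent's final wealth without the payoff from this question. By independence and (3),

$$p_k=a_k\,E[v'(R+y_k)]/Z .$$

Since $R+y_k\le W+y_k\le W+m$, the first two inequalities follow. Since $W+m\le R+y_k+2m$, inequality (1) gives

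$$v'(R+y_k)-v'(W+m)\le 2\rho m\,\frac{v'(R+y_k)}{R+y_k}.$$

Take expectations and multiply by $a_k/Z$. By independence, the right side becomes $2\rho m\hat E[1_{A_k}/W]$, which proves the third inequality. Finally, $\sum_{j,k}e^j_{ik}=\hat E_i[(W_i-c_i)/W_i]<1$. □

### 3.3 Equilibrium Prices

For $0<t\le1$, let $m(t)$ solve $\frac1N\sum_iG_i(m)=t$. The *market's clock* is $F_i(t)=G_i(m(t))$, with $F(0)=0$. Later times correspond to smaller stakes. Let $d$ denote total variation distance.

**Proposition 2 (Independent questions ⇒ clock pool)** *For any number of questions, any profiles and any wealths, the market's clock satisfies*

$$\sum_{j=1}^Sd\big(p^j,\Pi_F(a^j)\big)<2\sum_{i=1}^N\rho_i .$$

**Proof.** Define $t^j$ by $m(t^j)=m^j$, and put $B^j=B(a^j,t^j)$. Lemma 1 with $m=m^j$ gives $B^j\le p^j$, with equality if $m^j=0$.

If $m^j>0$, average the last inequality of Lemma 1 over agents with weights $y^j_{ik}/m^j$, which sum to one by (2). This gives

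$$p^j_k\le B^j_k+2\sum_i\rho_ie^j_{ik}.$$

Summing over $j$ and $k$,

$$\sum_j\big(1-|B^j|\big)<2\sum_i\rho_i,\tag{4}$$

and every term on the left is nonnegative. Both $p^j$ and $\Pi_F(a^j)$ are probability vectors that dominate $B^j$, so their distance is at most $1-|B^j|$. □

With ten Kelly bettors, for example, fewer than 2,000 questions can be priced a cent or more away from the clock pool, however many are listed. Symmetry is sometimes enough to identify the clock.

**Proposition 3 (Balanced markets)** *Suppose that $N$ Kelly bettors have equal wealth, and that the multiset of profiles is invariant under a transitive group of permutations of the agents. Then*

$$\sum_jd\big(p^j,\mathrm{MaxOP}(a^j)\big)<2N.$$

*For each $N$ there is such a market in which the sum exceeds $N/22-1/3$.*

**Proof.** The equilibrium is unique, so it inherits the symmetry. Hence all $G_i$ coincide, the clock is diagonal, and Proposition 2 applies.

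For the lower bound, take $N$ binary questions. Agent $j$ believes $3/5$ on question $j$ and $1/2$ on the others. Rescale each wealth to one. By symmetry there is a common price $p$. Agent $j$ buys $y$ units of outcome 1 on question $j$, and sells $y/(N-1)$ units on each other question. By (3), a position has the sign of belief minus price, so $y>0$ and $p>1/2$. Each agent's cash is $1-y$.

Let $R$ be as in the proof of Lemma 1. On the agent's own question $R\le1$, so

$$1<\frac p{1-p}=\frac32\cdot\frac{E[1/(R+y)]}{E[1/R]}\le\frac{3}{2(1+y)},$$

and $y<1/2$. On any other question $R\ge1-y>y$, so

$$\frac p{1-p}=\frac{E[1/R]}{E[1/(R+y/(N-1))]}<\frac N{N-1}.$$

Thus $p<N/(2N-1)$ on all $N$ questions, whereas the MaxOP is $6/11$. □

## 4 Large Markets and the Pari-Mutuel Pool

From now on, fix the agents and a common number of outcomes per question. Let $\nu$ be a probability measure whose support $T$ is a compact set of strictly positive profiles. Let $a^1,a^2,\ldots$ be profiles in $T$ whose empirical distributions converge weakly to $\nu$. Independent draws from $\nu$ have this property almost surely.

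Market $S$ lists the first $S$ questions. Choose any equilibrium of it, and let $F^S$ be its clock. A *limit clock* is a uniform limit $F$ of a subsequence of the $F^S$. Along that subsequence, Proposition 2 gives

$$\frac1S\sum_{j\le S}d\big(p^j,\Pi_F(a^j)\big)\to0.\tag{5}$$

When a limit clock has been fixed, all limits are taken along its subsequence.

We say that *prices converge* to a continuous pool $\Phi$ if $\frac1S\sum_jd(p^j,\Phi(a^j))\to0$ along the full sequence. By compactness, this happens if and only if $\Pi_F=\Phi$ on $T$ for every limit clock.

**Proposition 4 (Failure of the classical pools)** *Suppose that questions are binary and $\nu$ has a density. If $\Phi$ is a LinOP or a LogOP with positive weights, then $\liminf_S\frac1S\sum_jd(p^j,\Phi(a^j))>0$.*

**Proof.** By (5), it suffices to show that $\{a:\Pi_F(a)=\Phi(a)\}$ is Lebesgue null for every clock. Ignore the null set on which some belief equals $\Phi(a)$. At any other point of agreement, the two closing bids come from distinct agents $i$ and $l$. Therefore

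$$\Big(\frac{\Phi(a)}{a_i},\ \frac{1-\Phi(a)}{1-a_l}\Big)$$

lies on the Lipschitz curve $(F_i,F_l)$, which has area zero. Up to a nonzero factor, the Jacobian of this pair with respect to $(a_i,a_l)$ is

$$\frac{w_ia_i}{\Phi}+\frac{w_l(1-a_l)}{1-\Phi}-1\quad\text{(LinOP)},\qquad \frac{w_i(1-\Phi)}{1-a_i}+\frac{w_l\Phi}{a_l}-1\quad\text{(LogOP)}.$$

Both expressions are analytic on $(0,1)^N$ and negative wherever $a_i<\Phi<a_l$, so both are nonzero almost everywhere. The preimage of the curve is thus null. □

Wealth determines the best rate of return available to each agent. Let

$$D=\Big\{f\in(0,1]^N:\ \sum_k\max_if_ia_{ik}\le1\ \text{ for all }a\in T\Big\},$$

and let $\theta$ be the unique maximizer of $\sum_ib_i\ln f_i$ on this convex set.

**Lemma 5 (Best returns)** *For every limit clock $F$ and every agent $i$,*

$$\min_{a\in T,\,k}\ \frac{\Pi_F(a)_k}{a_{ik}}=\theta_i .$$

**Proof.** Call the minimum $r_i$. It is positive, and $\max_ir_ia_{ik}\le\Pi_F(a)_k$, so $r\in D$.

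Fix $i$, an outcome $k$ at which his minimum is attained, and $\epsilon\in(0,1)$. Nonempty open subsets of $T$ have positive measure. By (5), a number $n_S\to\infty$ of questions therefore have $p^j_k\le(r_i+\epsilon)a^j_{ik}$.

Put $x=(1-\epsilon)b_i/(r_i+\epsilon)$. The agent could buy $x/(n_Sa^j_{ik})$ units of outcome $k$ on each of these questions and keep at least $\epsilon b_i$ in cash. The payoff is uniformly bounded, has mean $x$, and has variance tending to zero. His equilibrium expected utility is therefore at least $v_i(x)-o(1)$. Applying Jensen's inequality and letting $\epsilon\to0$, we obtain $\liminf E_i[W_i]\ge b_i/r_i$.

On the other hand, for $f\in D$, equation (2) gives

$$\sum_if_iE_i[W_i]\le\sum_ic_i+\sum_jm^j\sum_k\max_if_ia^j_{ik}\le1 .$$

Hence $\sum_ib_if_i/r_i\le1$, and so $\sum_ib_i\ln(f_i/r_i)\le0$. Thus $r=\theta$. □

**Proposition 6 (Identical questions ⇒ pari-mutuel pool)** *If every question has the same profile $a$, then prices converge to the pari-mutuel pool of $a$ with budgets $b_i$.*

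**Proof.** Let $\pi$ and $s$ be as in Section 2, and put $r_i=\min_k\pi_k/a_{ik}$. Every outcome receives a bet, so $\pi_k=\max_ir_ia_{ik}$ and $r\in D$. For $f\in D$,

$$\sum_i\frac{b_if_i}{r_i}=\sum_{i,k}\frac{s_{ik}f_ia_{ik}}{\pi_k}\le\sum_k\max_if_ia_{ik}\le1,$$

so $r=\theta$. Lemma 5 gives $\Pi_F(a)\ge\pi$, and both vectors sum to one. □

For example, two equally wealthy Kelly bettors with beliefs 0.9 and 0.6 price one question at 0.75. On many such questions the price tends to 0.6, the second bettor's belief. Pennock and Wellman [1998] suggest that this kind of pari-mutuel dictatorship comes from imposed budgets, and they use risk aversion in place of budgets. Proposition 6 shows that the dictatorship reappears in their own logarithmic model.

## 5 Exchangeable Beliefs and the MaxOP

This section makes three assumptions.

- Questions are binary.
- Agents share one utility $v$, with bound $\rho$. Their wealths may differ.
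- $T=[\alpha,\beta]^N$ with $0<\alpha<\beta<1$, and $\nu$ has a density on $T$ that is bounded, bounded away from zero, and invariant under permutations of the agents.

Lemma 5 now leaves a typical price free within an interval. To locate the price, we must learn whose bids rise as the clock runs. Fix a limit clock $F$, write $\Pi=\Pi_F$, and let $\bar k$ be the outcome opposite to $k$.

### 5.1 Individual Demand

Let $\lambda(w)=-\ln(1-w)$. An agent holds at most one outcome of each binary question. His probability of losing all holdings larger than $x$ is therefore $e^{-H_i(x)}$, where

$$H_i(x)=\sum_{(j,k):\ y^j_{ik}>x}\lambda(a^j_{ik}).$$

The limiting counterparts, which differ in their treatment of ties, are

$$L_i^-(t)=\int\sum_k\lambda(a_{ik})\,\mathbf 1\big[F_i(t)a_{ik}>\Pi(a)_k\big]\,d\nu,$$

$$L_i^+(t)=\int\sum_k\lambda(a_{ik})\,\mathbf 1\big[F_i(t)a_{ik}\ge\Pi(a)_k,\ |B(a,t)|\ge1\big]\,d\nu .$$

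The next lemma says that an agent does not raise his bids while he feels exponentially safer than a rival who is still shading.

**Lemma 7 (The safer agent waits)** *If $F_l(t)<1$ and $L_i^-(t)>L_l^+(t)$, then $F_i(s)=F_i(t)$ for some $s<t$.*

**Proof.** By monotone convergence, choose $0<s<t$ with $L_i^-(s)>L_l^+(t)$. In market $S$, put $m=m(t)$ and $m'=m(s)$, so that $0<m<m'$. We first show that

$$\liminf\frac{H_i(m')}S\ge L_i^-(s),\qquad \limsup\frac{H_l(m)}S\le L_l^+(t).\tag{6}$$

Fix $\epsilon>0$. By Lemma 1, $p^j_k<F_i^S(s)a^j_{ik}$ implies $y^j_{ik}>m'$. By (5), this applies to all but $o(S)$ of the questions whose profiles lie in the open set $\{F_i(s)a_{ik}>\Pi(a)_k+\epsilon\}$. Weak convergence, followed by $\epsilon\to0$, gives the first inequality.

Next suppose that $y^j_{lk}>m$. This is $l$'s largest holding on the question, so Lemma 1, applied at the stake $y^j_{lk}$, gives $p^j_k\le F^S_l(t)a^j_{lk}+2\rho e^j_{lk}$. Also $m^j>m$, so the total bid under $F^S$ at time $t$ is at least $|B^j|$. The errors $e^j_{lk}$ and $1-|B^j|$ have bounded sums, by Lemma 1 and (4). Using (5), all but $o(S)$ of these questions have profiles in the closed set

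$$\{F_l(t)a_{lk}\ge\Pi(a)_k-\epsilon,\ \ |B(a,t)|\ge1-\epsilon\}.$$

Weak convergence and $\epsilon\to0$ give the second inequality.

We now bound marginal utility at $m$ using agent $l$. For large $S$ we have $c_l\le Sm$. Otherwise (1) would give $F^S_l(t)\ge1-\rho/S$ infinitely often, contrary to $F_l(t)<1$. So $W_l\le2Sm$ whenever $l$ loses all holdings larger than $m$. By (1),

$$Z_l\ge e^{-H_l(m)}(2S)^{-\rho}v'(m).$$

But $Z_l$ is bounded independently of $S$, since (3) and $W_l\le1$ give

$$b_lZ_l=E_l[W_lv'(W_l)]\le \tfrac12b_lZ_l+v'(b_l/2).$$

Hence $v'(m)\le e^{H_l(m)+o(S)}$.

Turn to agent $i$. Let $U$ count his winning holdings among those larger than $m'$. If $W_i\le\sqrt S\,m'$, then $U\le\sqrt S$. Markov's inequality for $S^{-U}$ gives

$$\Pr\nolimits_i\big(W_i\le\sqrt S\,m'\big)\le S^{\sqrt S}\prod_{y^j_{ik}>m'}\big(1-a^j_{ik}+a^j_{ik}/S\big)=e^{-H_i(m')+o(S)}.$$

Split the following expectation on this event. On the event, bound the integrand by $v'(m)$ and use $Z_i\ge v'(1)$. Off the event, use (1). We obtain

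$$F_i^S(t)-F_i^S(s)=\frac{E_i[v'(W_i+m)-v'(W_i+m')]}{Z_i}\le\frac\rho{\sqrt S}+e^{H_l(m)-H_i(m')+o(S)}.$$

By (6), the right side tends to zero. □

To compare two agents, we describe the terms that each receives from the rest of the group. Fix $t$, and run the auction without agent $n$, with best bids $B^{-n}$. Let $s_n$ be the earlier of $t$ and this auction's closing time. The *offer* of outcome $k$ to agent $n$ is

$$q_{nk}=1-B^{-n}_{\bar k}(s_n)=\min_{s\le t}\max\big\{B^{-n}_k(s),\ 1-B^{-n}_{\bar k}(s)\big\}.\tag{7}$$

The two expressions agree because the second entry of the maximum dominates and falls until closing, while the first dominates and rises afterward.

For two agents $i$ and $l$, let $z$ list the beliefs of the remaining $N-2$. Write $q_{ik}(h,z)$ for the offer to $i$ when $l$ believes $h$, and $q_{lk}(h,z)$ for the offer to $l$ when $i$ believes $h$. With $F$ evaluated at $t$, define

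$$X=\mathbf 1[F_i\,g>q_{i1}(h,z)]-\mathbf 1[F_l\,g\ge q_{l1}(h,z)],$$

$$Y=\mathbf 1[F_i(1-h)>q_{i0}(g,z)]-\mathbf 1[F_l(1-h)\ge q_{l0}(g,z)],$$

$$I=\int\big(\lambda(g)X+\lambda(1-h)Y\big)\,d\nu(g,h,z).$$

Here and below, $F_i(1-h)$ means the product $F_i(t)\cdot(1-h)$.

**Lemma 8 (Comparison)** *If $F_i(t)>F_l(t)$ and $I>0$, then $F_i(s)=F_i(t)$ for some $s<t$.*

**Proof.** Suppose instead that $F_i(s)<F_i(t)$ for all $s<t$. Removing an agent cannot make the auction close earlier.

If $F_i(t)a_{ik}>q_{ik}$, then $|B(a,t)|>1$, so $\sigma(a)<t$ and $\sigma(a)\le s_i$. At closing, $i$'s own bid on $k$ is below $F_i(t)a_{ik}$, and the other bids are at most $B_k^{-i}(s_i)\le q_{ik}$. Thus $(a,k)$ counts in $L_i^-(t)$.

Conversely, suppose that $(a,k)$ counts in $L_l^+(t)$. Then $\sigma(a)\le s_l$. Since $F_l(t)<1$, we have $\Pi(a)_{\bar k}>a_{l\bar k}$, so the closing bid on $\bar k$ is not $l$'s. Therefore

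$$F_l(t)a_{lk}\ge\Pi(a)_k=1-B_{\bar k}^{-l}(\sigma(a))\ge q_{lk}.$$

These two facts and the exchangeability of $\nu$ give $L_i^-(t)-L_l^+(t)\ge I>0$. Lemma 7 now yields a contradiction. □

### 5.2 Equilibrium Prices

Relabel the outcomes if necessary so that $\beta\ge1-\alpha$, and let agent 1 be a richest agent. Put

$$\kappa=\frac1{1+\beta-\alpha}.$$

Then $\kappa\beta+\kappa(1-\alpha)=1$, and $\frac12\le\kappa\beta<\beta$.

**Proposition 9 (Exchangeable beliefs ⇒ MaxOP, up to a wealth threshold)** *Under the assumptions of this section:*

*(a) Prices converge to the MaxOP if and only if $b_1\le\kappa\beta$. In particular, they do so whenever nobody holds more than half of the wealth.*

*(b) Prices converge to agent 1's belief if and only if $b_1\ge\beta$.*

*(c) If $N=2$, prices converge for all wealths. The limiting price of an outcome $k$ with $a_{1k}\ge a_{2k}$ is*

$$a_{1k}\cdot\max\Big\{\min\Big(1,\frac{b_1}\beta\Big),\ \frac1{1+a_{1k}-a_{2k}}\Big\}.$$

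**Proof.** *Step 1: the vector $\theta$.* Here

$$D=\{f\in(0,1]^N:\ \beta f_i+(1-\alpha)f_l\le1\ \text{ for all }i\ne l\}.$$

Suppose that $b_1\le\kappa\beta$. If $f\in D$ has largest entries $f'\ge f''$, then

$$\sum_ib_if_i\le\kappa\beta f'+\kappa(1-\alpha)f''\le\kappa.$$

By Jensen's inequality, $\theta=(\kappa,\ldots,\kappa)$.

Suppose that $b_1>\kappa\beta$. Keep only the constraints $f_1\le1$ and $\beta f_1+(1-\alpha)f_n\le1$ for $n\ne1$. The maximizer of this relaxed problem is

$$\theta_1=\min(1,b_1/\beta)>\kappa,\qquad \theta_n=\frac{1-\beta\theta_1}{1-\alpha}<\kappa .$$

It satisfies the other constraints because $\beta\ge1-\alpha$, so it is the maximizer on $D$.

By Lemma 5, $\Pi(a)=a_1$ throughout $T$ if and only if $\theta_1=1$. This proves (b). If $b_1>\kappa\beta$, then at $a=(\beta,\alpha,\ldots,\alpha)$ we have $\Pi(a)\ge\theta_1\beta>\kappa\beta=\mathrm{MaxOP}(a)$. This proves necessity in (a). From here on, assume that $b_1\le\kappa\beta$ or $N=2$.

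*Step 2: the clock passes through $\theta$.* If it does not, then just after the last time at which $F\le\theta$ there is a time $s$ with $F_i(s)>\theta_i$ and $F_l(s)<\theta_l$ for some $i,l$. By Step 1, there is an outcome $k$ with $\theta_iw+\theta_lw'=1$, where $w$ and $w'$ are the largest probabilities that $T$ allows for $k$ and $\bar k$.

Let $l$ assign $w'$ to $\bar k$, and let everyone else assign $w$ to $k$. Lemma 5 forces $\Pi(a)_k=\theta_iw$ and $\Pi(a)_{\bar k}=\theta_lw'$. Since $\theta_i<1$,

$$B_k(a,s)>\Pi(a)_k,\qquad B_{\bar k}(a,s)\le\max\{F_l(s)w',\,1-w\}<\Pi(a)_{\bar k}.$$

This is impossible, because one of $B(a,s)$ and $\Pi(a)$ must dominate the other.

*Step 3: two agents.* Let $N=2$, and suppose that $F_i>F_l$ at some time after the clock has passed $\theta$. Each offer is one minus the other agent's bid on the opposite outcome. So almost everywhere

$$X=-Y=\mathbf 1[F_ig+F_l(1-h)>1]-\mathbf 1[F_lg+F_i(1-h)>1].$$

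Where $X\ne0$ it has the sign of $g-(1-h)$. The integrand of $I$ is therefore $|X|\,|\lambda(g)-\lambda(1-h)|$.

The expression $F_ig+F_l(1-h)$ exceeds one at $(g,h)=(\beta,\alpha)$ and is below one at $(\alpha,\beta)$. The line on which it equals one thus crosses the interior of $T$, and differs from the line $F_lg+F_i(1-h)=1$. Hence $I>0$.

By Lemma 8 and continuity, once $\theta$ has been passed, an agent's coordinate is constant on any interval in which he strictly leads. So $F_1$ stays at $\theta_1$ until $F_2$ catches up, and the clock is diagonal thereafter. A question closes on the first leg if $\theta_1(1+a_{1k}-a_{2k})\ge1$, at price $\theta_1a_{1k}$. Otherwise it closes at the MaxOP. Since $1/(1+a_{1k}-a_{2k})\ge\kappa$, this proves (c), and also (a) for $N=2$.

*Step 4: a first departure from the diagonal.* Now let $N\ge3$ and $b_1\le\kappa\beta$. By Step 2, $F(\kappa)=(\kappa,\ldots,\kappa)$. At that time all total bids are at most one, so it suffices to prove that $F$ is diagonal on $[\kappa,1]$.

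Let $[\kappa,\tau]$ be the maximal interval starting at $\kappa$ on which $F$ is diagonal, and suppose that $\tau<1$. For small $\delta>0$, let $t$ be the first time after $\tau$ at which $\max_nF_n-\min_nF_n=\delta$. Let $i$ attain the maximum and $l$ the minimum. Because $t$ is the first such time, $F_i(s)<F_i(t)$ for all $s<t$. We will contradict Lemma 8 by showing that $I>0$.

Put

$$\eta=F_i(t)-\tau,\qquad \zeta=\tau-\kappa+\eta,\qquad J=\Big[\frac1{\tau+\eta}-1,\ \frac1\tau-1\Big].$$

Then $\delta\le\eta$, and $\eta\to0$ as $\delta\to0$. We may assume $\tau+\eta<1$. All coordinates of $F(t)$ lie in $[\tau,\tau+\eta]$. Constants below may depend on $N$, $\nu$ and $\tau$, but not on $\delta$.

The *spread* of a list of beliefs is its maximum minus its minimum. We use four facts.

1. An auction among agents whose spread is above $J$ closes before $\tau$, at their MaxOP, whichever agents they are.
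2. An auction among agents whose spread is below $J$ is still open at $t$.
3. The lists in $[\alpha,\beta]^{N-1}$ with spread in $J$ have volume $O(\eta\zeta)$. Indeed, some pair of entries differs by an element of $J$, and $J$ has length $O(\eta)$. Given that difference, the lower entry ranges over an interval of length at most $1/\kappa-1/(\tau+\eta)=O(\zeta)$.
4. For fixed $(h,z)$, we have $X\ne0$ only on a $g$-interval of length $O(\delta)$. Indeed, the minimum in (7) may be restricted to $[\kappa,t]$, where $|F_i-F_l|\le\delta$. So the two offers differ by at most $\delta$, while $F_i(t),F_l(t)\ge\kappa$.

*Step 5: the negative part of $I$ is $O(\delta\eta\zeta)$.* Consider a point with $X=-1$. The spread of $(h,z)$ is not above $J$, since then the two offers would be equal and $X\ge0$. By facts 3 and 4, the points at which it lies in $J$ have volume $O(\delta\eta\zeta)$. Discard them.

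At the remaining points the spread of $(h,z)$ is below $J$. Put $M=\max_{n\ne i,l}F_n\cdot(1-z_n)$. By fact 2, $X=-1$ means that

$$F_ig+\max\{F_l(1-h),M\}\le1\le F_lg+\max\{F_i(1-h),M\}.$$

Since $F_lg+M<F_ig+M\le1$, it follows that

$$F_ig+F_l(1-h)\le1\le F_lg+F_i(1-h).\tag{8}$$

This implies $1-h\ge g$ and $g-h\in J$. It also confines $h$, given $g$, to an interval of length $O(\delta)$.

Each $z_n-h$ is below $J$, so $z_n<g$. The inequality $F_ig+M\le1$ gives $g-z_n\le\max J$. Thus the spread of $(g,z)$ is not above $J$. By fact 3, the points at which it lies in $J$ again have volume $O(\delta\eta\zeta)$. Discard these too, along with the null set on which (8) has an equality.

Now fact 2 applies to the offers in $Y$. With $M'=\max_{n\ne i,l}F_nz_n$, they are

$$q_{i0}=1-\max\{F_lg,M'\},\qquad q_{l0}=1-\max\{F_ig,M'\}.$$

We have $F_l(1-h)+M'<1$ because the spread of $(h,z)$ is below $J$. Together with (8), this gives $Y=1$. The integrand is then $\lambda(1-h)-\lambda(g)\ge0$.

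Points with $Y=-1$ are handled by exchanging the two outcomes, since this step did not use $\beta\ge1-\alpha$. The integrand and the density are bounded, so the claim follows.

*Step 6: the positive part of $I$ is at least a constant times $\delta\zeta$.* Fix a third agent $n$. Choose $g\in[\alpha,\beta]$ with $g\ge\beta-\beta\zeta/2$. This interval has length at least $(\beta-\alpha)\zeta/2$, and on it

$$(\tau+\eta/2)\,g+\tau(1-\alpha)\ \ge\ 1+(\tau-\kappa)(1/\kappa-\beta/2)\ \ge\ 1.\tag{9}$$

Choose $z_n$ so that

$$1-F_ig<F_n\cdot(1-z_n)<1-(F_i-\delta/2)g.\tag{10}$$

This interval has length at least $\alpha\delta/2$. Since $F_i-\delta/2\ge\tau+\eta/2$, inequalities (9) and (10) give $z_n>\alpha$. Inequality (10) also gives $g-z_n\in J$, so $z_n<\beta$.

Finally, choose $h$ and the other entries of $z$ in the middle third of $[z_n,g]$. For small $\delta$, the points so chosen have volume at least a positive constant times $\delta\zeta$. Moreover, every pair of beliefs other than $(g,z_n)$ differs by less than $\min J$.

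At such a point, fact 2 applies to the offers in $X$. By (10), $F_ig>q_{i1}$. Also $F_lg<q_{l1}$, by (10) for agent $n$ and by the small differences for everyone else. So $X=1$. Since

$$q_{l0}\ge1-(\tau+\eta)g>F_l(1-h),$$

we have $Y\ge0$. The integrand is at least $\lambda(\alpha)>0$, and the density is bounded away from zero, which proves the claim.

Steps 5 and 6 give $I>0$ once $\eta$ is small enough. This contradicts Lemma 8, so $\tau=1$ and (a) follows. □

Suppose, for instance, that all beliefs are drawn uniformly from $[0.3,0.7]$. If the richest agent holds half of the wealth, he has no more influence on the limiting pool than the poorest. If he holds 70%, the limiting pool is his own opinion.

## 6 Related Work

The closest work is that of Pennock and Wellman [1998], whose model we use. Their exponential agents have no loss bound and fall outside our assumptions. For those agents, demand separates across independent questions and the LogOP survives. Pennock and Wellman [2000] study when a market structured by independence relations allocates risk efficiently. Our concern is what prices such a market produces, whether or not it is efficient.

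Work on interpreting prices has mostly treated one question, or one complete market. Manski [2006] shows that risk neutral traders with budgets price a binary event at a quantile of their beliefs, as in the two-outcome pari-mutuel model. Gjerstad [2004] and Wolfers and Zitzewitz [2006] reply that plausible risk aversion brings the price near the mean belief. He and Treich [2017] show that, among common utilities, only the logarithm gives the mean exactly. Storkey et al. [2012] obtain power means with implicit weights from isoelastic agents. Propositions 4 and 6 show that the argument from risk aversion depends on what else is traded. With many identical independent questions, every utility in our class returns the risk neutral answer.

A single bettor facing many independent bets at *given* prices is studied by Whitrow [2007], Long [2026a, 2026b], and Tepelyan and Lam [2026]. The first-order condition that opens the proof of Lemma 1 appears in Long [2026a], who uses it to determine which outcomes receive bets. Long [2026b] shows that interactions among a fixed number of bets are of high order when edges are small. Tepelyan and Lam bound a bettor's growth rate by treating his best bet as riskless, which is the benchmark approached in Lemma 5. These papers do not determine equilibrium prices.

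Several ingredients are classical. That subdividing independent bets removes their risk is explained by Samuelson [1963]. Writing a price as the largest of individually scaled valuations goes back to Eisenberg and Gale [1959], and recurs as pacing in auction markets [Conitzer et al., 2022]. The program defining $\theta$ is a variant of the Eisenberg–Gale dual. In those settings each agent has one multiplier, whereas a clock gives him one for each size of stake. The MaxOP formula is Shtarkov's [1987] normalized maximum likelihood. We know of no earlier version of the uniform bound in Proposition 2, or of the limit and thresholds in Proposition 9.

## 7 Conclusion

For agents with loss bounds and bounded relative risk aversion, the consensus on a question depends on how many unrelated questions are listed beside it. A market on independent questions computes a clock pool up to bounded total error. Identical questions lead to the pari-mutuel pool. Under the assumptions of Section 5, the limit is the MaxOP unless one agent is too rich, and a sufficiently rich agent dictates it.

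Our limit theorems hold the group fixed, and we have no rate of convergence in Proposition 9. The example in Proposition 3 shows that the number of questions may need to be large relative to the number of agents. For three or more agents, we have not determined the limit between the two wealth thresholds. It also remains open which clocks can arise from beliefs that are not exchangeable, and how many securities on combinations of questions are needed to restore the LinOP.

## References

[Conitzer et al., 2022] V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka, and C. Wilkens. Pacing equilibrium in first price auction markets. *Management Science*, 68(12), 2022.

[Cooke, 1991] R. M. Cooke. *Experts in Uncertainty*. Oxford University Press, 1991.

[Eisenberg, 1961] E. Eisenberg. Aggregation of utility functions. *Management Science*, 7(4):337–350, 1961.

[Eisenberg and Gale, 1959] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30:165–168, 1959.

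[Gjerstad, 2004] S. Gjerstad. Risk aversion, beliefs, and prediction market equilibrium. Working paper, University of Arizona, 2004.

[He and Treich, 2017] X.-Z. He and N. Treich. Prediction market prices under risk aversion and heterogeneous beliefs. *Journal of Mathematical Economics*, 70:105–114, 2017.

[Long, 2026a] C. D. Long. Utility-invariant support selection and eventwise decoupling for simultaneous independent multi-outcome bets. arXiv:2603.24064, 2026.

[Long, 2026b] C. D. Long. Optimal parlay wagering and Whitrow asymptotics: A state-price and implicit-cash treatment. arXiv:2603.26620, 2026.

[Manski, 2006] C. F. Manski. Interpreting the predictions of prediction markets. *Economics Letters*, 91(3):425–429, 2006.

[Pennock and Wellman, 1998] D. M. Pennock and M. P. Wellman. A market framework for pooling opinions. Technical report, University of Michigan, 1998.

[Pennock and Wellman, 2000] D. M. Pennock and M. P. Wellman. Compact securities markets for Pareto optimal reallocation of risk. In *Proceedings of UAI*, 2000. arXiv:1301.3886.

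[Samuelson, 1963] P. A. Samuelson. Risk and uncertainty: A fallacy of large numbers. *Scientia*, 98:108–113, 1963.

[Shtarkov, 1987] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[Storkey et al., 2012] A. Storkey, J. Millin, and K. Geras. Isoelastic agents and wealth updates in machine learning markets. In *Proceedings of ICML*, 2012. arXiv:1206.6443.

[Tepelyan and Lam, 2026] R. Tepelyan and D. Lam. Efficient multivariate Kelly optimization reveals sigmoidal scaling laws. arXiv:2604.24723, 2026.

[Whitrow, 2007] C. Whitrow. Algorithms for optimal allocation of bets on many simultaneous events. *Journal of the Royal Statistical Society, Series C*, 56:607–623, 2007.

[Wolfers and Zitzewitz, 2006] J. Wolfers and E. Zitzewitz. Interpreting prediction market prices as probabilities. NBER Working Paper 12200, 2006.
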